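# On the Local Exact Linearization of Flat Discrete-time Systems: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper concerns discrete-time systems that are flat around an equilibrium. For flat outputs that do not involve future inputs, Kolar, Diwold, Gstöttner and Schöberl used a recursion of coordinate transformations to find forward-shifts of the flat output which form a new input of minimal total order. We give a short proof of their theorem. It rests on one observation: the pivots of the Jacobian matrix of the state and the past values with respect to the shifts of the flat output are closed under the backward-shift. The first shifts which are not pivots form the new input, and one application of the implicit function theorem gives the feedback. This part needs no constant-rank assumption and extends to flat outputs that involve future inputs. The termination of the original recursion and its triangular form follow under the regularity assumption which that recursion requires. All results are local.

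## 1. Introduction

Flatness goes back to Fliess, Lévine, Martin and Rouchon (1995). In discrete time, it means that the state and the input can be recovered from finitely many shifts of a flat output. We use the version of Diwold, Kolar and Schöberl (2022), in which the flat output may involve past values of the system variables; see also Guillot and Millérioux (2020). For a flat system, suitable forward-shifts $v=y_{[A]}$ of the flat output can be made the input of a closed loop. Their total order $\#A$ is the order of the error dynamics of a subsequent tracking control, so it should be small.

In continuous time, such order reductions are achieved by quasi-static feedback, see Delaleau and Rudolph (1998), Delaleau and Pereira da Silva (1998), and Gstöttner, Kolar and Schöberl (2021). The discrete-time problem was solved by Kolar, Diwold, Gstöttner and Schöberl (2024, Theorem 4.5) for flat outputs without future inputs. Their procedure is related to the inversion algorithm (Kotta, 1995). In up to $m$ rounds, it replaces some inputs and all their forward-shifts by new coordinates and rewrites the shift operator in these coordinates. The properties of the resulting multi-index $\kappa$ are then read off in the final coordinates. The recent papers of Schrotshamer, Kolar and Schöberl (2026a, 2026b) use the same procedure and a backward version of it. We know of no other proof of the theorem.

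The purpose of this paper is to prove the theorem without these transformations. We express the state and the past values by the flat output and look at the pivots of the Jacobian matrix at the equilibrium. A three-sentence lemma produces $\kappa$ together with its upper bound, and feasibility is then immediate. The argument needs no constant ranks. With a particular ordering of the variables it applies to every flat output around an equilibrium. The original procedure enters only afterwards, when we show that each of its regular runs computes the pivots of some ordering.

Several ingredients are known. Describing a quotient space by the terms which are not leading terms is the basic idea of Gröbner bases (Cox, Little and O'Shea, 2015), and a similar staircase argument defines controllability indices (Kailath, 1980). Hartl (2026, Chapter 5) finds multi-indices for a class of continuous-time mechanical systems by selecting independent columns of a Jacobian matrix of the flat parameterization. Linearized flat outputs are studied by Kolar et al. (2022). The dimension count for minimality is that of Kolar et al. (2024). What we add is the use of backward-shift invariance in place of their recursion.

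Sections 2 and 3 fix the notation and the setting. Section 4 contains the results and their proofs, and Section 5 gives two examples.

## 2. Notation

The $k$-th shift of a variable $y^j$ is written $y^j_{[k]}$, $k\in\mathbb Z$. For multi-indices $A=(a^1,\dots,a^m)$ and $B=(b^1,\dots,b^m)$, the list $y_{[A,B]}$ consists of all $y^j_{[k]}$ with $a^j\le k\le b^j$, and $y_{[A]}=y_{[A,A]}$. Sums and inequalities are componentwise, an integer stands for a constant multi-index, and $\#A=a^1+\dots+a^m$.

Every function is smooth, depends on finitely many variables, and is considered near a fixed equilibrium. Its differential is $\mathrm dh$, and the value of $\mathrm dh$ at the equilibrium is $\mathrm d_0h$. Spans are taken over $\mathbb R$ at a single point.

## 3. Discrete-time systems and flatness

Consider a system
$$x^+=f(x,u),\qquad \dim x=n,\quad \dim u=m,\quad \operatorname{rank}\partial_{(x,u)}f=n, \tag{1}$$
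near an equilibrium $(x_0,u_0)$. Choose $m$ functions $\zeta=g(x,u)$ such that $(f,g)$ has a local inverse $(\psi_x,\psi_u)$. Trajectories are described by the independent coordinates
$$p=(\dots,\zeta_{[-2]},\zeta_{[-1]},x)\qquad\text{and}\qquad u,u_{[1]},u_{[2]},\dots$$
The forward-shift $\delta$ and its inverse act on a function $h(\dots,\zeta_{[-1]},x,u,u_{[1]},\dots)$ by
$$\begin{aligned}
\delta h&=h(\dots,g(x,u),f(x,u),u_{[1]},u_{[2]},\dots),\\
\delta^{-1}h&=h(\dots,\zeta_{[-2]},\psi_x(x,\zeta_{[-1]}),\psi_u(x,\zeta_{[-1]}),u,\dots).
\end{aligned}\tag{2}$$
These substitutions fix the equilibrium. By the chain rule, $\delta(\mathrm d_0h)=\mathrm d_0(\delta h)$ therefore defines an invertible linear map on the differentials at the equilibrium.

**Definition 3.1** (Diwold et al., 2022). An $m$-tuple of functions
$$y=\varphi(\zeta_{[-q_1,-1]},x,u_{[0,q_2]}) \tag{3}$$
is a *flat output* around the equilibrium if its shifts $y_{[k]}=\delta^k\varphi$ satisfy identities
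$$x=F_x(y_{[0,R-1]}),\qquad u=F_u(y_{[0,R]}) \tag{4}$$
with a multi-index $R=(r^1,\dots,r^m)\ge0$.

The differentials $\mathrm d_0y^j_{[k]}$, $k\in\mathbb Z$, are linearly independent. This standard fact is proved in the appendix. Write
$$w=(\zeta_{[-q_1,-1]},x).$$
The following properties can be read off from (2)–(4).

- **(F1)** The backward-shift of a function of $p$ is a function of $p$.
- **(F2)** Every component of $p$ is a function of the $y^j_{[k]}$ with $k<r^j$. For $\zeta_{[-\beta]}$, apply $\delta^{-\beta}$ to $g(F_x,F_u)$.
- **(F3)** For $k\ge0$, $y_{[k]}$ is a function of $w,u,u_{[1]},\dots$. If $\varphi$ contains no $\zeta$, then neither does $y_{[k]}$.
- **(F4)** For $k<-q_2$, $y_{[k]}$ is a function of $p$.

## 4. Exact linearization

The shifts $v=y_{[A]}$ can serve as an input if their present and future values can be prescribed independently of $p$. Accordingly, we call $A\ge0$ *feasible* at a point if
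$$\mathrm dw,\ \mathrm dy_{[A,R]} \tag{5}$$
are linearly independent there.

Near the equilibrium, this is the condition in Theorem 4.2 of Kolar et al. (2024). Their list omits $\mathrm dy_{[R]}$, which makes no difference by (F2). It also omits the $\mathrm d\zeta_{[-\beta]}$ with $\beta>q_1-\min_ja^j$, which do not occur in $\mathrm dy_{[A,R]}$. (This is how we read their lower limit $-q_1+A$.)

**Example 4.1.** The introductory example of Kolar et al. (2024) is
$$x^{1,+}=x^1+u^1,\qquad x^{2,+}=\frac{x^3}{u^1+1},\qquad x^{3,+}=u^2,$$
with $y=(x^1,x^2)$ and $x^3=y^2_{[1]}(1-y^1+y^1_{[1]})$. At an equilibrium with $x^2=c$,
$$\mathrm d_0x^1=\mathrm d_0y^1,\qquad \mathrm d_0x^2=\mathrm d_0y^2,\qquad \mathrm d_0x^3=\mathrm d_0y^2_{[1]}+c\,(\mathrm d_0y^1_{[1]}-\mathrm d_0y^1).$$
These equations can be solved for the differentials of $y^1,y^2,y^2_{[1]}$. The first shifts left over are $y^1_{[1]}$ and $y^2_{[2]}$, and $A=(1,2)$ is feasible. What matters is that the solved variables leave no gaps in the chains of shifts. We now show that this can always be arranged.

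### 4.1 Construction of a minimal input

Until Section 4.3, the flat output has the form
$$y=\varphi(\zeta_{[-q_1,-1]},x,u), \tag{6}$$
that is, $q_2=0$. Fix a total order $\prec$ on the variables $y^j_{[k]}$ which is *shift-invariant*:
$$y^i_{[l]}\prec y^j_{[k]}\iff y^i_{[l+1]}\prec y^j_{[k+1]}.$$
The lexicographic order of the pairs $(j,k)$ is an example.

Let $P=\operatorname{span}\{\mathrm d_0p\}$. By (F2), each nonzero element of $P$ is a finite linear combination of the $\mathrm d_0y^j_{[k]}$. Its *leading variable* is the largest variable with a nonzero coefficient. A *pivot* is the leading variable of some nonzero element of $P$.

**Lemma 4.2.** *For a flat output (6) and a shift-invariant order, there is a multi-index $\kappa$ with $0\le\kappa\le R$ such that the pivots are exactly the $y^j_{[k]}$ with $k<\kappa^j$.*

*Proof.* By (F1) we have $\delta^{-1}P\subset P$, so the backward-shift of a pivot is a pivot. By (F4), every $y^j_{[k]}$ with $k<0$ is a pivot. By (F2), no $y^j_{[k]}$ with $k\ge r^j$ is a pivot. ∎

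**Theorem 4.3.** *Let (6) be a flat output of (1) around an equilibrium. For every shift-invariant order, the multi-index $\kappa$ of Lemma 4.2 has the following properties on a neighborhood of the equilibrium.*

*i) $\kappa\le R$.*

*ii) $\#\kappa\ge n$, with equality if and only if $\varphi$ does not depend on $\zeta_{[-q_1,-1]}$.*

*iii) $\kappa$ is feasible at every point, and $\#\kappa\le\#A$ whenever $A$ is feasible at some point.*

*iv) There is a smooth map $H$ such that*
$$y_{[0,\kappa-1]}=H(w,y_{[\kappa,R-1]}). \tag{7}$$

*Proof.* Item i) is part of Lemma 4.2.

*Feasibility.* A nonzero combination of $\mathrm d_0y_{[\kappa]},\mathrm d_0y_{[\kappa+1]},\dots$ contains no pivot, so it does not lie in $P$. Hence
$$\mathrm d_0p,\ \mathrm d_0y_{[\kappa]},\ \mathrm d_0y_{[\kappa+1]},\ \dots\quad\text{are linearly independent.} \tag{8}$$
Thus $\kappa$ is feasible at the equilibrium and, by continuity, near it.

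*The map $H$.* For each pivot in $y_{[0,\kappa-1]}$, choose a real linear combination of components of $p$ whose differential at the equilibrium has this leading variable. Collect these $\#\kappa$ functions in a vector $z$. By (F2),
$$z=Z(y_{[-L,-1]},\,y_{[0,\kappa-1]},\,y_{[\kappa,R-1]})$$
for some $L$. With rows and columns sorted by $\prec$, the matrix $\partial Z/\partial y_{[0,\kappa-1]}$ at the equilibrium is triangular with nonzero diagonal. The implicit function theorem thus expresses $y_{[0,\kappa-1]}$ by $z$, $y_{[-L,-1]}$ and $y_{[\kappa,R-1]}$.

Both $z$ and, by (F4), $y_{[-L,-1]}$ are functions of $p$. So we have an identity $y_{[0,\kappa-1]}=G(p,y_{[\kappa,R-1]})$. Set the coordinates $\zeta_{[-\beta]}$, $\beta>q_1$, to their equilibrium values. By (F3) this does not change $y_{[0,R-1]}$, and (7) follows.

*The count.* At any point near the equilibrium, let
$$Y=\operatorname{span}\{\mathrm dy_{[0,R]}\},\qquad N=Y\cap\operatorname{span}\{\mathrm dw\}.$$
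By (7), the $\#\kappa$ forms
$$\theta=\mathrm dy_{[0,\kappa-1]}-\partial_{y_{[\kappa,R-1]}}H\;\mathrm dy_{[\kappa,R-1]}=\partial_wH\,\mathrm dw \tag{9}$$
are independent elements of $N$. If $A$ is feasible at this point, then $N$ meets $\operatorname{span}\{\mathrm dy_{[A,R]}\}$ only in zero. The latter space has codimension at most $\#A$ in $Y$. Therefore
$$\#\kappa\le\dim N\le\#A,$$
which proves iii). The choice $A=\kappa$ gives $\dim N=\#\kappa$.

By (4), $N$ contains $\mathrm dx$. Hence $\#\kappa\ge n$, with equality exactly when $N=\operatorname{span}\{\mathrm dx\}$. If $\varphi$ contains no $\zeta$, this equality holds by (F3). Conversely, by (4) and (6) the forms
$$\partial_{\zeta_{[-q_1,-1]}}\varphi\;\mathrm d\zeta_{[-q_1,-1]}=\mathrm dy-\partial_x\varphi\,\mathrm dx-\partial_u\varphi\,\mathrm du \tag{10}$$
lie in $N$. If $\#\kappa=n$, they must therefore vanish at every point near the equilibrium. This proves ii). ∎

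Inserting (7) into (4) gives the linearizing feedback.

**Corollary 4.4.** *In the situation of Theorem 4.3, the feedback*
$$u=F_u\big(H(w,v_{[0,R-\kappa-1]}),\,v_{[0,R-\kappa]}\big) \tag{11}$$
*yields $y_{[\kappa]}=v$ as long as all signals stay sufficiently close to the equilibrium. Here the arguments of $F_u$ are grouped as $(y_{[0,\kappa-1]},y_{[\kappa,R]})$.*

*Proof.* Fix a large $L$, and let $w(0)$ and $v(0),\dots,v(L)$ be close to their equilibrium values. By (8) and the submersion theorem, some input sequence close to $u_0$ produces $y_{[\kappa]}(k)=v(k)$ for $0\le k\le L$. By (4) and (7), this input satisfies (11) at the finitely many times which influence $y_{[\kappa]}(0)$. At these times it thus equals the closed-loop input, so $y_{[\kappa]}(0)=v(0)$ in closed loop. Time invariance gives the claim. ∎

**Remark 1.** A single finite matrix determines $\kappa$. Delete from $\mathrm d_0w$ all terms $\mathrm d_0y_{[k]}$ with $k<0$. By (F4) the resulting forms lie in $P\cap Y$, which equals $N$ by (F3). They span $N$, because the deletion leaves the elements of $N$ unchanged. So $N$ at the equilibrium is the row space of $\partial w/\partial y_{[0,R-1]}$. If the columns are sorted in decreasing order, the $\#\kappa$ pivot columns of a row echelon form are $y_{[0,\kappa-1]}$.

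### 4.2 The recursive procedure and the triangular form

Theorem 4.3 settles the existence of a minimal input. The theorem of Kolar et al. (2024) also asserts that their particular procedure finds one, and that (7) is then triangular. We now deduce these assertions.

The selection made by the procedure can be described without changing coordinates. Before step $i=1,2,\dots$, blocks $y_1,\dots,y_{i-1}$ of components of $y$ and shifts $v_l=y_{l,[\kappa_l]}$, $l<i$, have been chosen. Let $c_i$ be the list of $p$ and all $v_l,v_{l,[1]},\dots$ with $l<i$. As in that paper, such lists are cut off at a sufficiently high order.

> **Step $i$.** For each remaining component $y^j$, take the first of $y^j,y^j_{[1]},\dots$ which is not a function of $c_i$. Let $m_i$ be the rank of the differentials of these shifts modulo $\mathrm dc_i$. Choose $m_i$ of the shifts whose differentials are independent modulo $\mathrm dc_i$. They form $v_i=y_{i,[\kappa_i]}$.

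The procedure stops when no component remains. In the original description, $c_i$ is completed to a coordinate system by the inputs not yet replaced and their shifts, and $m_i$ appears as the rank of a Jacobian matrix with respect to these inputs.

We call a run *regular* if in each step $m_i$ is constant near the equilibrium and $\mathrm d_0v_i$ is independent modulo $\mathrm d_0c_i$. Kolar et al. (2024) assume this tacitly, since their transformations must be invertible at the equilibrium. In the continuous-time version of Gstöttner et al. (2021), constant ranks are assumed explicitly.

**Theorem 4.5** (Kolar et al., 2024, Theorem 4.5). *Let (6) be a flat output of (1) around an equilibrium. Every regular run of the procedure stops after $s\le m$ steps, and $\kappa=(\kappa_1,\dots,\kappa_s)$ has the properties i)–iii) of Theorem 4.3. Moreover, with $r_l$ denoting the part of $R$ which belongs to $y_l$,*
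$$y_{i,[0,\kappa_i-1]}=H_i\big(\zeta_{[-q_1,-1]},x,\,v_{1,[0,r_1-\kappa_1-1]},\dots,v_{i-1,[0,r_{i-1}-\kappa_{i-1}-1]}\big),\qquad y_{i,[\kappa_i]}=v_i \tag{12}$$
*for $i=1,\dots,s$.*

*Proof.* Suppose that the steps before step $i$ have been carried out, and let $\kappa^j$ be the shift order assigned to a chosen component $y^j$. Attach to $y^j_{[k]}$ the triple $(l,k-\kappa^j,j)$ if $y^j$ lies in block $l<i$, and the triple $(i,k,j)$ otherwise. Comparing the triples lexicographically defines a shift-invariant order. Let $\lambda$ be its multi-index from Lemma 4.2.

Let $y^j$ lie in block $l<i$. By the choice of $\kappa^j$, or by (F4) if $\kappa^j=0$, the variable $y^j_{[\kappa^j-1]}$ is a function of $c_l$. Its differential lies in $P$ up to terms from earlier blocks, so it is a pivot. On the other hand, every variable below $y^j_{[\kappa^j]}$ is a function of $c_l$ or another component of $v_l$. If $y^j_{[\kappa^j]}$ were a pivot, $\mathrm d_0v_l$ would be dependent modulo $\mathrm d_0c_l$. Hence $\lambda^j=\kappa^j$, and by (8) the list $c_i$ is part of a coordinate system.

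If a component $y^j$ remains, then $y^j_{[r^j]}$ is not a function of $c_i$, by (F2). So the shifts required in step $i$ exist. They are not functions of $c_i$, so their differentials do not vanish identically modulo $\mathrm dc_i$. The constant rank $m_i$ is thus positive, and the run stops after $s\le m$ steps.

For $i=s+1$ we obtain $\kappa=\lambda$, so Theorem 4.3 applies. Finally, $y_{i,[0,\kappa_i-1]}$ is a function of $c_i$ by construction and a function of $(w,v_{[0,R-\kappa-1]})$ by (7). Both lists belong to the family $p,v,v_{[1]},\dots$, which is independent by (8). Hence only their common entries occur, which is (12). ∎

**Remark 2.** A triangular form can also be obtained without the procedure. Assume that the set of leading variables of $N$ is the same at all points near the equilibrium. It then consists of pivots. The only pivot in the row of (9) which belongs to $y^j_{[k]}$ is $y^j_{[k]}$ itself, so this is the leading variable of the row. The corresponding component of $H$ therefore depends only on $w$ and on variables below $y^j_{[k]}$. For the lexicographic order, this is (12) with blocks of size one.

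### 4.3 Flat outputs that depend on future values of the input

The restriction $q_2=0$ can be removed if earlier shifts are ranked higher. Define
$$y^i_{[l]}\prec y^j_{[k]}\iff l>k,\ \text{ or }\ l=k\text{ and }i<j. \tag{13}$$

**Theorem 4.6.** *With the order (13), Lemma 4.2, Theorem 4.3 and Corollary 4.4 hold for every flat output (3) around an equilibrium.*

*Proof.* The assumption $q_2=0$ was used in three places.

First, Lemma 4.2 needs every $y^j_{[k]}$ with $k<0$ to be a pivot. Subtracting a suitable combination of $\mathrm d_0u,\mathrm d_0u_{[1]},\dots$ from $\mathrm d_0y^j_{[k]}$ gives an element of $P$. By (4), the subtracted terms involve only shifts $y_{[l]}$ with $l\ge0$. By (13), the leading variable is $y^j_{[k]}$.

Second, in the construction of $H$, choose one component of $z$ for each pivot in $y_{[-q_2,\kappa-1]}$ and solve for all these pivots. The remaining backward-shifts are functions of $p$ by (F4), and (7) follows as before.

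Third, the right-hand side of (10) now contains $\mathrm du_{[0,q_2]}$. So these forms lie in $\operatorname{span}\{\mathrm dy_{[0,R+q_2]}\}\cap\operatorname{span}\{\mathrm dw\}$, which equals $N$ by (F2). ∎

In particular, for every flat output $y=\varphi(x,u_{[0,q_2]})$ around an equilibrium we have $\#\kappa=n$, and the feedback (11) uses only $x$, $v$ and forward-shifts of $v$. No triangular form is claimed in Theorem 4.6.

## 5. Examples

### 5.1 3DOF helicopter

The Euler-discretized helicopter of Kolar et al. (2024) has the state $(q^1,q^2,q^3,\omega^1,\omega^2,\omega^3)$ and the flat output $y=(q^2,q^1)$, with $R=(4,4)$. We need only the equations
$$q^{i,+}=q^i+T\omega^i,\quad i=1,2,3,\qquad \omega^{1,+}=\omega^1+Tb_1\cos(q^2)\sin(q^3)\,u^1.$$
Take an equilibrium around which $y$ is a flat output, with $q^3_0=0$ and $\gamma=T^2b_1\cos(q^2_0)u^1_0\ne0$. There,
$$\begin{aligned}
\mathrm d_0q^2&=\mathrm d_0y^1, & T\,\mathrm d_0\omega^2&=(\delta-1)\,\mathrm d_0y^1,\\
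\mathrm d_0q^1&=\mathrm d_0y^2, & T\,\mathrm d_0\omega^1&=(\delta-1)\,\mathrm d_0y^2,\\
\gamma\,\mathrm d_0q^3&=(\delta-1)^2\,\mathrm d_0y^2,\quad & \gamma T\,\mathrm d_0\omega^3&=(\delta-1)^3\,\mathrm d_0y^2.
\end{aligned}$$
In the lexicographic order, the leading variables are $y^1_{[0,1]}$ and $y^2_{[0,3]}$. Since $\#\kappa=n=6$, we get $\kappa=(2,4)$. This is the multi-index which the procedure finds in that paper.

### 5.2 A flat output without a regular run

Consider $x^{1,+}=u^1$, $x^{2,+}=u^2$ at the origin, with
$$y^1=x^1+(u^2)^2,\qquad y^2=x^2+(y^1)^2.$$
This is a flat output with $R=(2,2)$, because
$$x^2=y^2-(y^1)^2,\qquad u^2=\delta x^2,\qquad x^1=y^1-(u^2)^2,\qquad u^1=\delta x^1.$$
Both components depend on $u$. The rank of $\partial_u\varphi$ is zero at the origin and one for $u^2\ne0$, so the procedure has no regular run.

Theorem 4.3 still applies. From $\mathrm d_0x=\mathrm d_0y$ we get $\kappa=(1,1)$, and (11) reads
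$$u^1=v^1-\big(v^2_{[1]}-(v^1_{[1]})^2\big)^2,\qquad u^2=v^2-(v^1)^2.$$
No other multi-index with sum 2 is feasible at the origin. Moreover, both $y^1=x^1+(v^2-(v^1)^2)^2$ and $y^2=x^2+(y^1)^2$ depend on $v$. Hence the triangular form (12) can fail without a regularity assumption.

## 6. Conclusion

Around an equilibrium, a minimal new input of a flat discrete-time system is given by the first shifts of the flat output which are not pivots. Any shift-invariant order can be used if the flat output contains no future inputs, and the order (13) works in general. The proof consists of the invariance of $P$ under the backward-shift, one application of the implicit function theorem, and a dimension count. Constant ranks are needed only for the recursive procedure and the triangular form. Operating points other than equilibria are not treated here.

## Appendix A. Supplements

The following fact is known, see Diwold et al. (2022). We include a proof to keep the paper self-contained.

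**Lemma A.1.** *For a flat output (3), the differentials $\mathrm d_0y^j_{[k]}$, $j=1,\dots,m$, $k\in\mathbb Z$, are linearly independent.*

*Proof.* By (4), $\mathrm d_0u=D(\delta)\,\mathrm d_0y$ with an $m\times m$ real polynomial matrix $D$. After a forward-shift, a nontrivial relation would read $a(\delta)\,\mathrm d_0y=0$ with a polynomial row $a\ne0$. The $m$ rows of $D$ and the row $a$ are dependent over the field of rational functions. Thus $cD=ba$ for a polynomial row $c$ and a polynomial $b$ which are not both zero. Since $a\ne0$, we have $c\ne0$. But then $c(\delta)\,\mathrm d_0u=0$, which is impossible because $u,u_{[1]},\dots$ are coordinates. ∎
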